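# A Short Convergence Rate Proof for the Distributed Gradient Method with Smooth Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Jakovetić, Xavier, and Moura state that the distributed gradient method with step-sizes proportional to $1/(k+1)^{1/3}$ has optimality gap $O(1/k^{2/3})$ at every agent's weighted running average, for convex costs with Lipschitz continuous and bounded gradients. We give a short, self-contained proof of their theorem, which is formulated for a scalar variable. The proof replaces inexact oracles by the monotonicity of the gradient step. It also avoids a harmonic sum that leaves the original argument short of the claimed rate by a factor $\log k$. The same authors remark that their results extend to vector variables. We show that this remark is incorrect: in every dimension $d\ge2$ the rate is $O(\log k/k^{2/3})$, and the logarithm cannot be removed.**

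***Keywords*— Consensus, Convergence rate, Distributed optimization, Gradient methods, Monotone maps.**

## I. Introduction

A connected network of $N$ agents seeks a minimizer of $f=\sum_{i=1}^N f_i$, where the convex cost $f_i:\mathbb R^d\to\mathbb R$ is private to agent $i$. In the method of Nedić and Ozdaglar [2], each agent repeatedly averages its estimate with those of its neighbors and takes a local gradient step.

Reference [1] studies this method for costs with Lipschitz continuous and bounded gradients. It fixes $d=1$, remarks that its results hold for any $d$, and states in its Theorem 1 the rate $O(1/k^{2/3})$. Its proof treats the network average as a gradient method with an inexact oracle, importing one lemma from [3] and another from [4].

That proof has a gap. For step-sizes $c/(k+1)^\tau$, equation (9) in [1] is obtained by treating $\sum_{t<k}(t+1)^{-3\tau}$ as $O(k^{1-3\tau})$. At the required value $\tau=1/3$ the sum is harmonic, so the argument yields only $O(\log k/k^{2/3})$.

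**Main contribution.** We prove Theorem 1 of [1] with no logarithm, with an explicit constant, and for all $c\le 1/L$, where $L$ is the gradients' Lipschitz constant. The idea is to enclose the agents' estimates in a short interval and to follow the point of that interval nearest to a solution. One monotonicity inequality then telescopes with no error term. We also settle the vector case. There the claim of [1] is false, and we prove the sharp replacement.

We next comment on related work. Reference [3] gives an $\Omega(1/k^{2/3})$ worst-case lower bound for the iterates of the method. Reference [5] treats constant step-sizes. Reference [6] obtains the exponent $2/3$ in any dimension for the network average of a closely related method, using a constant step-size tuned to the target accuracy. Reference [7] treats diminishing step-sizes under strong convexity. These results do not give the theorem of [1], and we know of no earlier complete proof of it.

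Several of our ingredients are known. The disagreement recursion is standard [1], [2]. The idea of using smoothness to pay only quadratically for an agent's disagreement comes from [1]. Monotonicity of the scalar gradient step is folklore; see, e.g., [8, Appendix A] for the centralized method. Our upper bound for vector variables is the inexact gradient computation of [3], [4], written out directly. To our knowledge, the comparison argument in Lemma 3 and the counterexample are new.

**Paper organization.** Section II gives the model and the algorithm, and Section III states the results. Section IV contains the whole proof of the main theorem. Section V treats vector variables, and Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The $N\times N$ matrix $J$ has all entries equal to $1/N$. Logarithms are natural, and sums over $t<k$ start at $t=0$.

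## II. Model and Algorithm

### A. Optimization and network models

*Assumption 1 (Costs).* Each $f_i:\mathbb R^d\to\mathbb R$ is convex and differentiable, $\nabla f_i$ is $L$-Lipschitz with $L>0$, and $\|\nabla f_i\|\le G$ everywhere. The sum $f$ attains its minimum $f^\star$ at some point $x^\star$.

Lipschitz continuity of the gradient gives the usual bound

$$f_i(x)\le f_i(z)+\nabla f_i(z)^\top(x-z)+\tfrac L2\|x-z\|^2. \tag{1}$$

*Assumption 2 (Network).* The weight matrix $W$ is symmetric and stochastic, and $\mu:=\|W-J\|<1$.

The off-diagonal entries of $W$ are positive exactly on the links of the network. The graph plays no other role.

### B. The distributed gradient algorithm

Starting from $x_i(0)=0$, agent $i$ computes

$$x_i(t+1)=\sum_{j=1}^N W_{ij}x_j(t)-\alpha_t\nabla f_i(x_i(t)),\qquad \alpha_t=\frac{c}{(t+1)^{1/3}}. \tag{2}$$

Its output after $k\ge1$ iterations is the weighted running average

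$$x_{i,\mathrm{ra}}(k)=\frac1{S_k}\sum_{t<k}\alpha_tx_i(t),\qquad S_k=\sum_{t<k}\alpha_t.$$

Comparing with the smallest term and with integrals, we have

$$ck^{2/3}\le S_k\le\tfrac32ck^{2/3},\qquad \sum_{t<k}(t+1)^{-2/3}\le3k^{1/3}. \tag{3}$$

The columns of $W$ sum to one, so the network average $\overline x(t)=\frac1N\sum_i x_i(t)$ obeys

$$\overline x(t+1)=\overline x(t)-\frac{\alpha_t}N\sum_{i=1}^N\nabla f_i(x_i(t)). \tag{4}$$

## III. Convergence Rate: Statement of the Results

Define

$$r_t=\frac{2\sqrt N\,G}{1-\mu}\,\alpha_t,\qquad R=\max\{\|x^\star\|,\,r_0\}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $d=1$ and $0<c\le1/L$. For every agent $i$ and every $k\ge1$,*

$$f(x_{i,\mathrm{ra}}(k))-f^\star\le\frac{38\,NR^2}{c\,k^{2/3}}.$$

The case $c=1/(2L)$ is Theorem 1 of [1]. The next result determines what survives for vector variables. It is not used in the proof of Theorem 1.

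**Theorem 2.** *(a) Let Assumptions 1 and 2 hold, with any $d\ge1$ and $0<c\le1/L$. For every agent $i$ and every $k\ge1$,*

$$f(x_{i,\mathrm{ra}}(k))-f^\star\le\frac{(38+2\log k)\,NR^2}{c\,k^{2/3}}.$$

*(b) For each $d\ge2$ there is a fixed two-agent problem satisfying Assumptions 1 and 2, with $L=1$ and $G=4$, for which the choice $c=1/(2L)$ gives*

$$f(x_{i,\mathrm{ra}}(k))-f^\star\ge\frac{\frac1{24}\log k-4}{k^{2/3}}$$

*at both agents, for infinitely many $k$.*

## IV. Convergence Rate: Proof

Subsection IV-A finds points near the agents whose weighted optimality gaps are summable, provided that the agents stay within $r_t$ of their average. Subsection IV-B verifies this condition. Subsection IV-C concludes by averaging.

### A. Comparison with a centralized step

**Lemma 3.** *In the setting of Theorem 1, suppose that $|x_i(t)-\overline x(t)|\le r_t$ for all $i$ and $t$. Let $z_t$ be the point of $[\overline x(t)-r_t,\ \overline x(t)+r_t]$ nearest to $x^\star$. Then*

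$$\sum_{t\ge0}\alpha_t\big(f(z_t)-f^\star\big)\le NR^2.$$

*Proof:* Fix $t$. The centralized step $T(u)=u-\frac{\alpha_t}Nf'(u)$ is nondecreasing in $u$, because $f'$ is $NL$-Lipschitz and $\alpha_tL\le1$. Each $f_i'$ is nondecreasing too. Since $x_i(t)$ and $z_t$ are at least $\overline x(t)-r_t$, equation (4) gives

$$\overline x(t+1)\le\overline x(t)-\frac{\alpha_t}Nf'\big(\overline x(t)-r_t\big)=T\big(\overline x(t)-r_t\big)+r_t\le T(z_t)+r_t.$$

The other endpoint gives, in the same way, $\overline x(t+1)\ge T(z_t)-r_t$. Now put

$$V_t=\max\{|\overline x(t)-x^\star|,\,r_t\}=|z_t-x^\star|+r_t.$$

The two bounds on $\overline x(t+1)$, together with $r_{t+1}\le r_t$, yield

$$V_{t+1}\le|T(z_t)-x^\star|+r_t=V_t-\frac{\alpha_t}N|f'(z_t)|. \tag{5}$$

The equality holds because $T$ moves $z_t$ toward $x^\star$ and, being nondecreasing with $T(x^\star)=x^\star$, does not overshoot.

Since $V_0=R$, inequality (5) gives $|z_t-x^\star|\le R$ and $\sum_t\alpha_t|f'(z_t)|\le NR$. By convexity, $f(z_t)-f^\star\le R|f'(z_t)|$, and the claim follows. ∎

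### B. Disagreement estimate

Let $\widetilde x(t)$ be the $N\times d$ matrix with rows $(x_i(t)-\overline x(t))^\top$.

**Lemma 4.** *Under Assumptions 1 and 2, for any $d$, we have $\|\widetilde x(t)\|_F\le r_t$ for all $t\ge0$.*

*Proof:* Apply the orthogonal projection $I-J$ to (2). Since $(I-J)W=(W-J)(I-J)$,

$$\|\widetilde x(t+1)\|_F\le\mu\|\widetilde x(t)\|_F+\sqrt N\,G\alpha_t,\qquad\widetilde x(0)=0.$$

Chebyshev's sum inequality says that, for a nondecreasing and a nonincreasing sequence, the mean of the products is at most the product of the means. Hence, for $t\ge1$,

$$\|\widetilde x(t)\|_F\le\sqrt N\,G\sum_{s<t}\mu^{t-1-s}\alpha_s\le\frac{\sqrt N\,G}{1-\mu}\cdot\frac{S_t}t.$$

By (3), $S_t/t\le\frac32ct^{-1/3}\le\frac32\,2^{1/3}\alpha_t\le2\alpha_t$. ∎

### C. Proof of Theorem 1

Add (1) at $x$ and at its reflection $2z-x$, and sum over $i$. The linear terms cancel and $f(2z-x)\ge f^\star$, so

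$$f(x)-f^\star\le2\big(f(z)-f^\star\big)+NL\|x-z\|^2. \tag{6}$$

Take $x=x_{i,\mathrm{ra}}(k)$ and $z=S_k^{-1}\sum_{t<k}\alpha_tz_t$. By Lemma 4, Lemma 3 applies, and $|x_i(t)-z_t|\le2r_t\le 2R(t+1)^{-1/3}$. Jensen's inequality and (3) then give

$$f(z)-f^\star\le\frac{NR^2}{ck^{2/3}},\qquad \|x-z\|\le\frac2{S_k}\sum_{t<k}\alpha_tr_t\le\frac{6R}{k^{1/3}}. \tag{7}$$

Substituting (7) into (6) and using $L\le1/c$ proves the theorem. ∎

## V. Vector Variables: Proof of Theorem 2

### A. Upper bound

Now take $z_t=\overline x(t+1)$. Convexity and (1), both applied at $x_i(t)$, give

$$f_i(z_t)-f_i(x^\star)\le\nabla f_i(x_i(t))^\top(z_t-x^\star)+\tfrac L2\|z_t-x_i(t)\|^2.$$

The rows of $\widetilde x(t)$ sum to zero, so $\sum_i\|z_t-x_i(t)\|^2=N\|z_t-\overline x(t)\|^2+\|\widetilde x(t)\|_F^2$. Sum over $i$, multiply by $\alpha_t$, and use (4), Lemma 4, and $cL\le1$:

$$\begin{aligned}
\alpha_t\big(f(z_t)-f^\star\big)&\le N(\overline x(t)-z_t)^\top(z_t-x^\star)+\frac N2\|z_t-\overline x(t)\|^2+\frac{R^2}{2(t+1)}\\
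&=\frac N2\Big(\|\overline x(t)-x^\star\|^2-\|\overline x(t+1)-x^\star\|^2\Big)+\frac{R^2}{2(t+1)}.
\end{aligned}$$

Therefore $\sum_{t<k}\alpha_t(f(z_t)-f^\star)\le NR^2(1+\log k)$. Also, $\|x_i(t)-z_t\|\le r_t+G\alpha_t\le2r_t$. Thus (7) holds with its first bound multiplied by $1+\log k$, and (6) proves part (a). ∎

### B. Lower bound

It suffices to treat $d=2$, since the costs may ignore further coordinates. Write points as $(y,s)$. By translating the costs, we may start both agents at $(1,0)$. In the example, disagreement in $s$ blocks progress in $y$.

**The costs.** For $n\ge0$ let $\epsilon_n=2^{-2^n}$, and define

$$\psi(y)=\sup_{n\ge0}\big(\epsilon_n|y|-\epsilon_n^2\big),\qquad 
h(s)=\begin{cases}s^2/2,&|s|\le1,\\ |s|-1/2,&|s|>1.\end{cases}$$

Both functions are convex, even, nonnegative, 1-Lipschitz, and zero at the origin. For $n\ge1$,

$$\psi(y)\le\epsilon_ny\quad\text{whenever}\quad0\le y\le\epsilon_{n-1}=\sqrt{\epsilon_n}. \tag{8}$$

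Indeed, the terms with index below $n$ are then nonpositive, and the others are at most $\epsilon_ny$.

Let $\phi(y,s)=\max\{\psi(y),h(s)\}$, and let

$$H(x)=\min_{u\in\mathbb R^2}\Big\{\phi(u)+\tfrac12\|x-u\|^2\Big\}$$

be its Moreau envelope. We use the following classical facts, valid for any finite convex $\phi$ [9]. The minimizer $p(x)$ is unique, $H$ is convex and differentiable, and $\nabla H(x)=x-p(x)$. This gradient is 1-Lipschitz in $x$ and is a subgradient of $\phi$ at $p(x)$.

Our $\phi$ is 1-Lipschitz, so $\|\nabla H\|\le1$. Moreover, $H$ is even in $s$ and $H\ge H(0,0)=0$. We need two further properties:

$$H(y,s)\ge\epsilon_ny-\tfrac32\epsilon_n^2\quad\text{for all }n, \tag{9}$$

$$\partial_yH(y,s)=0\quad\text{if } |s|\le2\text{ and }\psi(y)\le s^2/8. \tag{10}$$

For (9), insert $\phi(u)\ge\epsilon_nu_1-\epsilon_n^2$ in the definition of $H$ and minimize. For (10), note that $u=(y,s/2)$ minimizes $h(u_2)+\frac12\|(y,s)-u\|^2$. The inequality $\phi(u)\ge h(u_2)$ holds everywhere and is an equality at this point, so $p(y,s)=(y,s/2)$.

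Take $N=2$, $W=J$, $c=1/2$, and

$$f_1(y,s)=H(y,s)-3s,\qquad f_2(y,s)=H(y,s)+3s.$$

Assumptions 1 and 2 hold with $L=1$, $G=4$, and $\mu=0$. Here $f=2H$ and $f^\star=0$.

**The iterates.** Since $H$ is even in $s$, induction gives $x_1(t)=(y_t,s_t)$ and $x_2(t)=(y_t,-s_t)$, where $(y_0,s_0)=(1,0)$ and

$$y_{t+1}=y_t-\alpha_t\partial_yH(y_t,s_t),\qquad s_{t+1}=\alpha_t\big(3-\partial_sH(y_t,s_t)\big).$$

As $\|\nabla H\|\le1$, we have $y_1\ge1/2$, and $t^{-1/3}\le s_t\le2$ for all $t\ge1$.

Fix $n\ge2$ and write $\epsilon=\epsilon_n$. We claim that

$$y_t\ge b_t:=\min\Big\{\sqrt\epsilon,\ \frac1{8\epsilon\,t^{2/3}}\Big\}\quad\text{for all }t\ge1. \tag{11}$$

This holds at $t=1$, since $\sqrt\epsilon\le1/2$. By (8), $\psi(b_t)\le\epsilon b_t\le s_t^2/8$. So, by (10), the nondecreasing map $y\mapsto y-\alpha_t\partial_yH(y,s_t)$ fixes $b_t$. Hence $y_t\ge b_t$ implies $y_{t+1}\ge b_t\ge b_{t+1}$, which proves (11).

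**The optimality gap.** Take $k=\epsilon^{-3}$ and $m=k^{3/4}$, both of which are integers. For $t\ge m$ we have $t^{2/3}\ge\epsilon^{-3/2}$, so the minimum in (11) is its second entry. All the $y_t$ are positive, and therefore

$$\epsilon\sum_{t<k}\alpha_ty_t\ge\sum_{t=m}^{k-1}\frac1{16(t+1)}\ge\frac1{16}\Big(\frac{\log k}4-1\Big)>0.$$

Finally, use (9), $S_k\le\frac34k^{2/3}$, and $\epsilon^2=k^{-2/3}$. For $i=1,2$,

$$f(x_{i,\mathrm{ra}}(k))-f^\star\ge\frac{2\epsilon}{S_k}\sum_{t<k}\alpha_ty_t-3\epsilon^2\ge\frac{\frac1{24}\log k-\frac16-3}{k^{2/3}}.$$

The costs do not depend on the chosen $n$, so this holds for one problem at every $k=2^{3\cdot2^n}$, $n\ge2$. This proves part (b). ∎

## VI. Conclusion

The $O(1/k^{2/3})$ theorem of [1] follows from the monotonicity inequality (5), a standard disagreement bound, and averaging. The proof uses the order of the real line, and the restriction to a scalar variable is necessary. In every higher dimension, the same algorithm and running average have the sharp worst-case rate $O(\log k/k^{2/3})$.
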